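# A Pairwise Criterion for Bounded Unions of Tree Pattern Languages over Alphabets with at Least Two Non-Constant Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two trees of a language $L$ are *mergeable* if every ground instance of their least generalization belongs to $L$. In a union of $k$ tree pattern languages, any $k+1$ trees include a mergeable pair. In this paper, we prove a converse. Let the alphabet have $s$ symbols, at least two of which have positive arity. If any $k+1$ trees of an arbitrary tree language $L$ include a mergeable pair, then $L$ is a union of at most $(2sk^2)^{k(k+3)}$ tree pattern languages. Patterns may have repeated variables, and the bound does not depend on the sizes of the trees. The number $k$ may be arbitrarily larger than $s$, so compactness with respect to containment is not available. We also show that $2^{\Omega(k)}$ patterns may be needed over every fixed alphabet with a symbol of arity at least two.

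## 1 Introduction

A basic step in inductive inference is to replace two examples by their least generalization. In this paper, we ask how much the success of this step reveals about the unknown language.

Call two trees of a language $L$ *mergeable* if all ground instances of their least generalization [Plo70, Rey70] belong to $L$. For instance, let $L$ be defined by the pair

$$\{app([\,],x,x),\ app([x|y],z,[x|w])\}$$

considered by Arimura, Shinohara and Otsuki [ASO93]. The trees $app([\,],[\,],[\,])$ and $app([a],[\,],[a])$ are not mergeable, because their least generalization $app(x,[\,],x)$ has the instance $app(a,[\,],a)\notin L$. Among any three trees of $L$, however, two are instances of the same pattern, and these two are mergeable.

Two ideas in [ASO93] suggest turning this observation around. The compactness of unions of $k$ tree pattern languages is proved there by a pigeonhole argument, and reduced sets are found by examining pairs of examples instead of partitions of the sample. We therefore ask the following question.

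> Suppose we know only that any $k+1$ trees of a language include a mergeable pair. Must it be a union of a bounded number of tree pattern languages?

We answer yes for every finite alphabet with at least two symbols of positive arity, such as $app$ and the list constructor. If the alphabet has $s$ symbols, then $(2sk^2)^{k(k+3)}$ patterns suffice. The results of [ASO93] on minimal unions assume $s>k$, whereas here one fixed alphabet serves for all $k$.

Pairwise merging is used in GOLEM [MF90] and in the query algorithm of Arimura, Ishizaka and Shinohara [AIS97], whose target is assumed to be a union of patterns. In convex geometry, Valentine [Val57] and Perles and Shelah [PS90] proved theorems of the kind we seek for closed planar sets, with segments in place of least generalizations.

The closest work we know concerns Boolean functions. Čepek, Kučera and Savický [CKS12] introduced the corresponding pairwise lower bound $ess(f)$ on the size of a normal form. It is exact for monotone functions, and pairs give small certificates of non-membership for monotone and unate formulas [AFKS06]. Hellerstein and Kletenik [HK13] showed that the ratio of the size to $ess(f)$ can be exponential in the number of variables, and can be the cube root of the size. These papers do not treat repeated variables, which are the main difficulty here. For example, a union of three patterns may contain infinitely many maximal patterns.

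Section 2 prepares infinite trees that have no accidental equalities between subtrees. In Section 3, we introduce separated sets and prove that exponentially many patterns may be needed when some symbol has arity at least two. In Section 4, we derive the main theorem from a splitting theorem, which is proved in Section 5.

## 2 Preliminaries

### 2.1 Tree pattern languages

We follow the notation of [ASO93]. Let $\Sigma$ be a finite ranked alphabet containing a constant, let $s=\sharp\Sigma$, and let $F$ be the set of its symbols of positive arity. A *tree* is a finite ground term, unless it is said to be infinite or generic. A *pattern* is a finite term with variables. It is *linear* if no variable occurs in it twice.

A *node* is a string $\alpha$ of positive integers, and its *depth* is its length $|\alpha|$. Its *ancestors* are its prefixes, including $\alpha$ itself. We write $p(\alpha)$ for the label and $p/\alpha$ for the subtree of $p$ at $\alpha$. A *function node* is a node labeled by a symbol of $\Sigma$.

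We write $t\le' p$ if $t$ is an instance of $p$. The set of ground instances of $p$ is $L(p)$, and $L(P)=\bigcup_{p\in P}L(p)$ for a set $P$ of patterns. Patterns are identified up to renaming. The following facts are standard.

**Lemma 1.** ([Plo70, Rey70, LMM88])

1. $t\le' p$ iff $t$ has the symbol of $p$ at every function node of $p$, and has equal subtrees at any two occurrences of a variable of $p$.
2. A pattern has finitely many generalizations.
3. The intersection of two tree pattern languages is empty or is a tree pattern language.
4. Every nonempty set $S$ of patterns has a least generalization $lca(S)$. Its nodes are those $\alpha$ such that, at each proper ancestor of $\alpha$, all members of $S$ have the same function symbol. It has a function symbol $g$ at one of its nodes iff all members do. It has equal subtrees at two of its nodes iff all members do.

Item 1 also describes infinite instances of a pattern. Item 4 defines a finite pattern $lca(\xi,w)$ when $\xi$ is infinite and $w$ is finite.

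We regard a substitution $\theta$ on the variables of a pattern $r$ as a tuple of terms under a dummy root. Its *position* $(x,\delta)$ is the node $\delta$ of $\theta(x)$. With this convention,

$$lca(r\varphi,r\psi)=r\,lca(\varphi,\psi). \tag{1}$$

A substitution is *open* if this tuple is a linear pattern without constants.

### 2.2 Generic trees

Throughout the paper, except in Lemma 5 and Proposition 7, we assume $\sharp F\ge2$.

A substitution $\theta$ is *generic* if its values are infinite trees labeled by symbols of $F$, and its subtrees at distinct positions are distinct. We then call $q\theta$ a *generic instance* of $q$, or a *generic tree*. A ground tree is a generic instance of itself.

Choosing labels independently and uniformly from $F$ gives a generic substitution with probability one. This remains true after a finite top part, labeled from $F$, has been prescribed.

A *link* of $t$ is an ordered pair $(\alpha,\beta)$ of distinct nodes with $t/\alpha=t/\beta$ that is not of the form $(\alpha'i,\beta'i)$ with $t/\alpha'=t/\beta'$. Every pair of distinct nodes with equal subtrees has the form $(\alpha\delta,\beta\delta)$ for a unique link $(\alpha,\beta)$.

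**Lemma 2.** Let $\xi=q\theta$ be a generic instance of $q$.

1. If $\alpha$ is a node of $q$ and $\xi/\alpha=\xi/\beta$, then $\beta$ is a node of $q$ and $q/\alpha=q/\beta$. Moreover, $\xi$ and $q$ have the same links and the same constant leaves.
2. No subtree of $\xi$ equals one of its own proper subtrees.
3. For every $h$ there is $u\in L(q)$ such that, for all patterns $p$ and trees $w$ of depth at most $h$, we have $u\le'p$ iff $\xi\le'p$, and $lca(u,w)=lca(\xi,w)$.

*Proof.* The subtree of $\xi$ at a function node of $q$ cannot equal any $\theta(x)/\delta$. Otherwise, following a branch to a leaf of $q$, we would find either a constant in $\theta(x)$ or an equality $\theta(x)/\delta\delta'=\theta(y)$ with $\delta'\ne\epsilon$. The first assertion of 1 follows by induction on the size of $q/\alpha$.

The only other equal subtrees lie strictly below occurrences of the same variable, at the same position of $\theta$. Such pairs are not links. This proves 1 and 2.

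For 3, cut the values of $\theta$ at a large depth and put a constant at each cut. By 1, equalities between subtrees rooted at depth at most $h$ are preserved. The labels at these nodes, and the finitely many inequalities between their subtrees, are preserved if the cut is deep enough. Now apply Lemma 1. □

Let $wt(\alpha)$ be the product of the reciprocals of the arities at the proper ancestors of $\alpha$. It is the probability that a descent from the root, choosing children uniformly, visits $\alpha$. For a pattern or a generic tree $t$, put

$$\Phi(t)=\sum_{\alpha\text{ a constant leaf of }t}wt(\alpha)\ +\sum_{(\alpha,\beta)\text{ a link of }t}wt(\alpha).$$

By Lemma 2, a pattern and its generic instances have the same value of $\Phi$.

A pattern $p$ with $\xi\le'p$ is *faithful* to $\xi$ if every constant leaf of $\xi$ is a constant leaf of $p$, and every link $(\alpha,\beta)$ of $\xi$ consists of nodes of $p$ with $p/\alpha=p/\beta$.

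**Lemma 3.** If $\xi$ is generic and $\xi\le'p$, then $\Phi(p)\le\Phi(\xi)$. If equality holds, then $p$ is faithful to $\xi$.

*Proof.* Every constant leaf of $p$ is one of $\xi$. Every link of $p$ is $(\alpha\delta,\beta\delta)$ for a unique link $(\alpha,\beta)$ of $\xi$.

Fix $(\alpha,\beta)$, and let $\Delta$ be the finite set of these $\delta$. No member of $\Delta$ is a proper prefix of another, so $\sum_{\delta\in\Delta}wt(\alpha\delta)\le wt(\alpha)$. Summing gives the inequality.

In the case of equality, $p$ has all the constant leaves of $\xi$, and for each link the set $\Delta$ meets every maximal branch of $\xi/\alpha$. Then $p/\alpha$ and $p/\beta$ have the same symbols above $\Delta$ and the same subtrees at $\Delta$. Hence they are equal. □

**Lemma 4.** If $p$ is faithful to a generic tree $\xi=p\theta$, then $\theta$ is generic.

*Proof.* The values of $\theta$ contain no constants, so they are infinite trees labeled from $F$. Suppose that two distinct positions of $\theta$ carry equal subtrees. They give two distinct nodes $\alpha\delta,\beta\delta$ of $\xi$, where $(\alpha,\beta)$ is a link. Since $p/\alpha=p/\beta$, the path $\delta$ reaches the same variable of $p$ after the same number of steps from $\alpha$ and from $\beta$. Thus the two positions coincide, a contradiction. □

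## 3 Separated sets of trees

In this section, we compare two measures of an arbitrary tree language $L$.

**Definition 1.** Trees $u,v\in L$ are *mergeable in $L$* if $L(lca(u,v))\subseteq L$. A subset of $L$ is *separated* if no two distinct members are mergeable. For $A\subseteq L$, let $sep_L(A)$ be the supremum of the sizes of separated subsets of $A$, and put $sep(L)=sep_L(L)$. Let $cov(L)$ be the least number of tree pattern languages whose union is $L$.

The pigeonhole principle gives $sep(L)\le cov(L)$. We will often use the following fact: two trees of $L\cap L(c)$ are mergeable in $L\cap L(c)$ iff they are mergeable in $L$. This holds because their least generalization is an instance of $c$.

**Lemma 5.** If $sep(L)$ is finite, then so is $cov(L)$.

*Proof.* Take a maximal separated set $W$. Every tree of $L$ is mergeable with some $u\in W$. It therefore lies in the language of a generalization of $u$ that is contained in $L$. There are finitely many such generalizations. □

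The bound in this proof depends on the sizes of the trees in $W$. Our task is to remove this dependence.

We cannot do so by counting the maximal patterns contained in $L$. Let $\Sigma=\{a,g,h\}$, with arities $0,1,3$, and let $L$ be defined by

$$\{h(x,x,y),\ h(x,y,g(z)),\ h(x,y,h(z_1,z_2,z_3))\}.$$

For every $n$, all ground instances of $h(g^n(z),g^n(a),z)$ lie in $L$. In a proper generalization of this pattern, one of the first two arguments contains a variable that occurs nowhere else. Such a generalization has an instance $h(t,t',a)$ with $t\ne t'$, which is outside $L$. Thus infinitely many patterns are maximal.

We will instead remove members from separated sets one at a time. Let $A=L-L(P)$ for a finite set $P$ of patterns. A generic tree $\xi$ *lies in $A$* if it is a generic instance of some $q$ with $L(q)\subseteq L$, and is an instance of no member of $P$. It is *mergeable* with $w\in L$ if $L(lca(\xi,w))\subseteq L$.

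**Lemma 6.** Suppose that $sep_L(A)$ is finite and $\xi$ lies in $A$. If no member of a set $A'\subseteq A$ is mergeable with $\xi$, then $sep_L(A')<sep_L(A)$.

*Proof.* Let $W\subseteq A'$ be separated. Lemma 2(3) gives $u\in A$ that is mergeable with no member of $W$. In particular $u\notin W$, and $W\cup\{u\}$ is separated. □

The next proposition shows that no polynomial bound is possible. It uses standard counting arguments for codes [MS77].

**Proposition 7.** There are absolute constants $c_1,c_2>0$ with the following property. If $\Sigma$ has a symbol of arity at least two, then for every large $n$ there is $L$ with

$$sep(L)\le(s+20)n+c_1,\qquad cov(L)\ge2^{c_2n}.$$

*Proof.* Choose $\delta>0$ whose binary entropy is less than $0.004$. Let $C\subseteq\{0,1\}^n$ be spanned over $\mathbb F_2$ by $\lfloor0.005n\rfloor$ random vectors. By Hoeffding's inequality and the union bound, with probability tending to one:

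- distinct codewords have distance at least $0.45n$;
- no nonzero vector of weight at most $\delta n$ is orthogonal to $C$.

Fix such a code, and identify $0$ and $1$ with two symbols of $\Sigma$. Take a linear pattern $t$ with $n$ variables. The *root vector* of an instance of $t$ lists the root symbols of the $n$ substituted trees. Let $L$ consist of the ground instances whose root vectors are outside $C$.

*The bound on $cov(L)$.* Fix trees $t_0,t_1$ with roots $0,1$. For $v\in\{0,1\}^n$, let $w_v$ be obtained by substituting $t_{v_1},\dots,t_{v_n}$ in $t$. Suppose that $L(p)\subseteq L$ and that $V=\{v\mid w_v\in L(p)\}$ is nonempty.

By Lemma 1(4), applied to $\{w_v\mid v\in V\}$, the set $V$ is defined by equations of the forms $v_i=b$ and $v_i+v_j=0$. Choose $e$ independent equations defining it. If $2e\le\delta n$, their left-hand sides remain independent on $C$, so some codeword satisfies them. This contradicts $L(p)\subseteq L$. Hence $\sharp V\le2^{n-\delta n/2}$. At least $2^{n-1}$ trees $w_v$ belong to $L$, so $cov(L)\ge2^{\delta n/2-1}$.

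*The bound on $sep(L)$.* If two trees of $L$ are not mergeable, some codeword agrees with their root vectors wherever these two vectors agree. Consider the root vectors of a separated set. No two have the same symbol outside $\{0,1\}$ at the same coordinate. Hence at most $(s-2)n$ of them are not binary.

Call a codeword *close* to a binary vector $u$ if their distance is at most $0.275n$. Suppose that $\ell\ge1$ codewords are close to $u$. In $\pm1$ notation, the Cauchy–Schwarz inequality for $u$ and their sum gives $(0.45\ell)^2\le\ell+0.1\ell^2$. Thus $\ell\le9$.

Call $u,v$ *friendly* if each codeword close to either of them differs from both at some coordinate. Any 12 binary vectors include two at distance at most $6n/11<0.55n$. A codeword that agrees with these two wherever they agree is close to one of them. Consequently, our set has at most 11 pairwise friendly vectors.

If $u$ is within $0.1n$ of a codeword, this is its only close codeword. Assign to $u$ a pair $(i,u_i)$ at which it differs from that codeword. Vectors assigned the same pair are friendly, so there are at most $22n$ such vectors.

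For the other vectors, sample 28 coordinates independently. A given vector differs on the sample from each of its close codewords with probability at least $1-9(0.9)^{28}>1/2$. Some sample therefore works for at least half of these vectors. Those in this half that agree on the sample are friendly. Hence at most $22\cdot2^{28}$ vectors remain. □

## 4 Finding a bounded union

In this section, we give a recursive construction of the union. It cuts the language into parts of two kinds: intersections with a pattern language, and complements of one. We keep two lists of excluded patterns, and the second is sometimes discarded.

**Definition 2.** A *configuration* is a triple $(L,P,T)$, where $L$ is a finite union of tree pattern languages, $P$ is a finite list of linear patterns, and $T$ is a finite list of patterns. We put

$$B=L-L(P),\qquad A=B-L(T),$$
$$b=sep_L(B),\qquad a=sep_L(A),\qquad m=\sharp P+\sharp T.$$

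Primed letters denote the same objects for $(L',P',T')$. The following Theorem 8 is proved in Section 5.

**Theorem 8.** Assume $\sharp F\ge2$, and let $(L,P,T)$ be a configuration with $A\ne\emptyset$. There are a set $Q$ of at most one pattern, with $L(Q)\subseteq L$, and at most $(m^2+1)s+2$ configurations $(L',P',T')$, with $L'\subseteq L$, such that $A\subseteq L(Q)\cup\bigcup A'$. Each of these configurations is of one of the following kinds:

- (I) $\sharp P'\le\sharp P$, $m'<m$, $b'\le b$ and $a'\le a$;
- (II) $P'=P$, $m'\le m+1$, $b'\le b$ and $a'<a$;
- (III) $\sharp P'\le\sharp P+1$, $T'$ is empty and $b'<b$.

```
procedure COVER(L, P, T);
  input:  a configuration;
  output: patterns whose languages lie in L and together contain A;
begin
1   if A is empty then return;
2   take Q and the configurations given by Theorem 8;
3   output the members of Q;
4   for each of these configurations (L', P', T') do
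5     COVER(L', P', T');
end.
```

Figure 1: A construction of a bounded union. No running time is claimed for Line 2.

We now obtain the main result.

**Theorem 9.** Let $\Sigma$ have $s$ symbols, at least two of positive arity, and let $k\ge1$. Every tree language $L$ with $sep(L)\le k$ is a union of at most

$$K=(2sk^2)^{k(k+3)}$$

tree pattern languages.

*Proof.* By Lemma 5, $(L,\emptyset,\emptyset)$ is a configuration. Apply COVER in Figure 1 to it.

Initially $\sharp P+b\le k$ and $m+a\le k$. Each of (I)–(III) preserves both inequalities. For (III), note that $m'+a'=\sharp P'+b'$. A call with $A\ne\emptyset$ thus has $m\le k-1$, and makes at most $k^2s+2\le2sk^2$ recursive calls.

Consider the nonnegative integer

$$\rho=b(b+1)+2a+m.$$

Initially $\rho\le k(k+3)$. It decreases under (I) and (II). It also decreases under (III), since then $m'\le m+1$ and

$$b'(b'+1)+2a'=b'(b'+3)\le b(b+1)-2.$$

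Hence every call with $A\ne\emptyset$ has recursion depth less than $k(k+3)$. There are fewer than $K$ such calls, and each outputs at most one pattern. By Theorem 8, the languages of these patterns lie in $L$ and cover it. □

The first consequence is a converse of the pigeonhole step in the compactness proof of [ASO93].

**Corollary 10.** Assume $\sharp F\ge2$. Suppose that every nonempty finite $S\subseteq L$ has a subset $S'$ with $\sharp S'\ge\sharp S/k$ and $L(lca(S'))\subseteq L$. Then $cov(L)\le K$.

*Proof.* If $\sharp S=k+1$, then $S'$ contains a mergeable pair. Hence $sep(L)\le k$. □

**Corollary 11.** Assume $\sharp F\ge2$.

1. The nonempty languages with $sep(L)\le k$ are identifiable in the limit from positive data, with sets of at most $K$ patterns as guesses.
2. If $cov(L)>K$, there are $k+1$ positive and at most $\binom{k+1}{2}$ negative examples of $L$ with which no union of $k$ tree pattern languages is consistent.

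*Proof.* The class of unions of at most $K$ tree pattern languages has finite elasticity [ASO93, Lemma 11]. An indexed family with finite elasticity is identifiable from positive data [Wri89, MSW91]. This proves 1.

For 2, take a separated set of $k+1$ trees. For each pair, take a ground instance of its least generalization outside $L$. A union of $k$ patterns containing the $k+1$ trees has a pattern containing two of them, and so contains the corresponding negative example. □

## 5 Splitting a configuration

In this section, we prove Theorem 8. Fix a configuration with $A\ne\emptyset$, and let $R_1,\dots,R_m$ list the members of $P$ and $T$.

We first choose a generic tree that differs from the $R_i$ as near the root as possible and, subject to this, minimizes $\Phi$. This choice controls the repeated variables. The remaining analysis follows the distinction between unate and binate variables in Boolean minimization [BHMS84].

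For a node $\gamma$ of a pattern $t$, let $t[\gamma]$ be the most general pattern having the symbols of $t$ at all proper ancestors of $\gamma$. Let $t[\gamma,g]$ be the most general one that also has $g$ at $\gamma$. Both are linear.

There are two kinds of *reason* why a generic tree $\xi$ is not an instance of $R_i$.

- A *clash* is a function node $\beta$ of $R_i$ such that $\xi$ agrees with $R_i$ at all proper ancestors of $\beta$, but $\xi(\beta)\ne R_i(\beta)$. Its *cost* is $|\beta|$.
- A *gap* is a pair of distinct occurrences of one variable in $R_i$ that is not of the form $(\alpha\delta,\beta\delta)$ for any link $(\alpha,\beta)$ of $\xi$. Its cost is zero.

By Lemma 1(1), $\xi\not\le'R_i$ iff there is a reason. For a member of $P$, every reason is a clash.

An *annotated tree* is a generic tree lying in $A$, together with one reason for each $i$. Its cost is the sum of their costs.

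Let $h$ bound the depths of the $R_i$. The *top* of a finite or infinite tree is obtained by keeping its nodes of depth at most $h$ and putting distinct new variables at the nodes of depth $h+1$.

**Lemma 12.**

1. Suppose that $\xi$ is generic, $\xi\le'p$, and $\xi'$ is a generic instance of $p$. Then every gap of $\xi$ is a gap of $\xi'$.
2. Among the annotated trees of least cost, some one minimizes $\Phi$.

*Proof.* A link of $\xi'$ is a link of $p$. It is therefore a pair of nodes with equal subtrees in $\xi$, and extends a link of $\xi$ by a common suffix. This proves 1.

Annotated trees exist because $A\ne\emptyset$. Write $L=L(p_1)\cup\dots\cup L(p_n)$. By Lemma 2(3), an annotated tree $\xi$ is $p_j\theta$ for some $j$ and $\theta$. Obtain $p$ from $p_j$ by substituting the top of $\theta(x)$ for each variable $x$. Then $\xi\le'p\le'p_j$.

A generic instance of $p$ has the clashes of $\xi$, and by 1 it has the gaps of $\xi$. It thus lies in $A$ and can be given the same annotation. Its value of $\Phi$ is at most $\Phi(\xi)$ by Lemma 3. Only finitely many patterns $p$ arise in this way, which proves 2. □

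Fix an annotated tree $\xi$ as in Lemma 12(2). Let $I$ be the set of indices whose chosen reason is a clash, and let $\beta_i$ be this clash. Put

$$D=\bigcap_{i\in I}L\bigl(R_i[\beta_i,R_i(\beta_i)]\bigr),$$

where $D$ is the set of all trees if $I=\emptyset$. The set $D$ is empty or is a tree pattern language.

A tree $w$ *leaves $R_i$ at $\gamma$* if $w\in L(R_i[\gamma,g])$ for some $g\ne R_i(\gamma)$. Every tree outside $D$ leaves some $R_i$, $i\in I$, at an ancestor of $\beta_i$.

Call a node $\gamma$ of $\xi$ *critical* if $\xi/\gamma=\xi/\beta_l$ for some $l\in I$. By Lemma 2(2), at most $m$ ancestors of $\beta_i$ are critical. The node $\beta_i$ is one of them.

**Lemma 13.** If $i\in I$ and $w\in L$ leaves $R_i$ at a noncritical ancestor $\gamma$ of $\beta_i$, then $w$ is not mergeable with $\xi$.

*Proof.* Suppose that $p=lca(\xi,w)$ satisfies $L(p)\subseteq L$, and write $\xi=p\theta$. Since $\gamma\ne\beta_i$, we have $\xi(\gamma)=R_i(\gamma)\neq w(\gamma)$. So $p$ has a variable $x$ at $\gamma$.

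Obtain $p'$ from $p$ by substituting the top of $\theta(y)$ for each variable $y\ne x$. Then $\xi\le'p'\le'p$. Choose a generic instance $\xi'$ of $p'$ in which the value of $x$ has a root different from $\xi(\gamma)$. This is possible because $\sharp F\ge2$. All gaps of $\xi$ are gaps of $\xi'$.

Let $l\in I$. Since $\gamma$ is not critical, $x$ does not occur at $\beta_l$. If $x$ occurs at no proper ancestor of $\beta_l$, then $\beta_l$ remains a clash for $\xi'$. If $x$ occurs at a proper ancestor $\gamma'$, then

$$R_l(\gamma')=\xi(\gamma')=\xi(\gamma)\ne\xi'(\gamma'),$$

so $\gamma'$ is a clash of smaller cost. The latter case holds for $l=i$. Thus $\xi'$ has an annotation cheaper than that of $\xi$, a contradiction. □

Let $V$ be the set of trees in $L\cap D$ that are mergeable with $\xi$.

**Lemma 14.** If $V\ne\emptyset$, there is a pattern $r$ such that $V\subseteq L(r)$, the tree $\xi$ is a generic instance of $r$, and $r$ has a variable at $\beta_i$ for every $i\in I$.

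*Proof.* For $w\in V$, put $p_w=lca(\xi,w)$. The trees $\xi$ and $w$ agree at the proper ancestors of $\beta_i$ and differ at $\beta_i$. Thus $p_w$ has a variable there.

Choose a generic instance $\xi'$ of $p_w$ in which each such variable has a root different from the corresponding root in $w$. Each variable has only one forbidden symbol, since $w$ has equal subtrees at all its occurrences. As $w(\beta_i)=R_i(\beta_i)$, the tree $\xi'$ has all the chosen clashes of $\xi$. It also has all the gaps of $\xi$.

The choice of $\xi$ now gives $\Phi(p_w)=\Phi(\xi')\ge\Phi(\xi)$. By Lemma 3, $p_w$ is faithful to $\xi$.

Put $r=lca(\{p_w\mid w\in V\})$. By Lemma 1(4), $r$ is faithful to $\xi$ and has a variable at every $\beta_i$. Lemma 4 completes the proof. □

Until the end of Lemma 16, assume $V\ne\emptyset$. Put $E=D\cap L(r)$, which is a tree pattern language. Call a variable $y$ of $r$ *marked* if it occurs at some $\beta_i$, and put $g_y=\xi(\beta_i)\in F$. We will use two observations.

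- (M1) If $r\psi\in E$, then the root of $\psi(y)$ differs from $g_y$ for every marked $y$.
- (M2) If $\varphi(y)$ has root $g_y$ for every marked $y$, then $r\varphi$ has all the chosen clashes of $\xi$.

Let $\mathcal O$ be the set of open substitutions $\sigma$ such that $L(r\sigma)\subseteq L$ and $\sigma(y)$ is a variable for every marked $y$.

Suppose that $\varphi$ is generic and satisfies the hypothesis of (M2), and that $r\psi\in L\cap E$ is mergeable with $r\varphi$. Then

$$lca(\varphi,\psi)\in\mathcal O. \tag{2}$$

Indeed, $lca(\varphi,\psi)$ is open because $\varphi$ is generic, and the other conditions follow from (1) and (M1). Applying this to $\xi$ and a member of $V$ shows that $\mathcal O\neq\emptyset$. By Lemma 1(2), every member of $\mathcal O$ is an instance of a maximal member.

Call $\mathcal O$ *binate* if two maximal members have different function symbols at the same position.

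**Lemma 15.** If $\mathcal O$ is not binate, there are a pattern $q$ with $L(q)\subseteq L$ and a generic tree $\eta$ lying in $A$ such that every tree of $L\cap E$ mergeable with $\eta$ belongs to $L(q)$.

*Proof.* Let $\tau$ assign to each position the function symbol that some maximal member of $\mathcal O$ has there, if there is one. It is undefined at $(y,\epsilon)$ for marked $y$.

Take a maximal $\sigma\in\mathcal O$, and put $q=r\sigma$. Choose a generic substitution $\varphi$ that is an instance of $\sigma$ and has the following labels:

- $g_y$ at $(y,\epsilon)$, for every marked $y$;
- a symbol different from that of $\tau$ at every variable position of $\sigma$ where $\tau$ is defined.

The tree $\eta=r\varphi$ is a generic instance of both $r$ and $q$. By (M2) and Lemma 12(1), it lies in $A$.

Let $r\psi\in L\cap E$ be mergeable with $\eta$. By (2), some maximal $\sigma'\in\mathcal O$ generalizes both $\varphi$ and $\psi$. This $\sigma'$ has no function symbol at a variable position of $\sigma$, since that symbol would agree with both $\tau$ and $\varphi$. Both $\sigma$ and $\sigma'$ are linear generalizations of $\varphi$, so $\sigma\le'\sigma'$. By maximality $\sigma=\sigma'$, and hence $r\psi\in L(q)$. □

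**Lemma 16.** If $\mathcal O$ is binate, there are a pattern $t$, a node $\gamma$ of $t$, distinct symbols $g_1,g_2$, and generic trees $\eta_1,\eta_2$ lying in $B$ with the following property. For $j=1,2$, no tree of $(L\cap E)-L(t[\gamma,g_j])$ is mergeable with $\eta_j$.

*Proof.* Let maximal members $\sigma_1,\sigma_2$ have distinct symbols $g_1,g_2$ at $(x,\delta)$, with $\delta$ as short as possible. They agree at the proper ancestors of this position, and $x$ is not marked. Put $t=r\sigma_1$ and $\gamma=\alpha\delta$, where $\alpha$ is an occurrence of $x$ in $r$.

Fix $j$. Replacing the subtree of $\sigma_j$ at $(x,\delta)$ by a new variable gives a strictly more general open substitution. It is outside $\mathcal O$, so it has a ground instance $\zeta$ with $r\zeta\notin L$.

Obtain $\chi$ from $\zeta$ by two changes:

- put $\sigma_j(x)/\delta$ at $(x,\delta)$;
- replace the value of each marked $y$ by $g_y(z_1,\dots,z_n)$, where $n$ is the arity of $g_y$ and the variables are new.

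Since $\sigma_j$ is linear, $\chi\le'\sigma_j$, and hence $L(r\chi)\subseteq L$. Let $\varphi$ be a generic instance of $\chi$, and put $\eta_j=r\varphi$. By (M2), and because the members of $P$ are linear, $\eta_j$ lies in $B$.

Consider a position that is an ancestor of $(x,\delta)$ or is $(y,\epsilon)$ for a marked $y$. The subtree of $\chi$ there contains a variable that occurs only once in $\chi$. (The subtree $\sigma_j(x)/\delta$ contains a variable because it has no constants.) By Lemma 2(1), the subtree of $\varphi$ at this position occurs nowhere else in $\varphi$.

Now let $w=r\psi\in(L\cap E)-L(t[\gamma,g_j])$. Then $lca(\varphi,\psi)$ has a variable at an ancestor of $(x,\delta)$. By (M1), it also has a variable at $(y,\epsilon)$ for each marked $y$. By the preceding paragraph, each of these variables occurs only once.

Outside the subtrees at these positions, $\zeta$ and $\varphi$ agree. Thus $\zeta\le'lca(\varphi,\psi)$. By (1), the tree $r\zeta\notin L$ is an instance of $lca(\eta_j,w)$. □

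**The proof of Theorem 8.** Every configuration below has $L'=L\cap L(c)$ for some pattern $c$, unless $L'$ is empty. Thus $L'$ is a finite union, and mergeability in $L'$ agrees with mergeability in $L$.

We first cover $A-D$. For each $i\in I$, take the following configurations.

(a) For each critical ancestor $\gamma$ of $\beta_i$ and each $g\ne R_i(\gamma)$, take $L'=L\cap L(R_i[\gamma,g])$ and delete $R_i$ from its list. Since $L'$ is disjoint from $L(R_i)$, we have $A'=A\cap L'$ and $B'=B\cap L'$. This is of kind (I).

(b) For each maximal run of consecutive noncritical ancestors of $\beta_i$, let $\gamma$ be its first node and $\gamma'$ the critical node following it on the path to $\beta_i$. Take $L'=L\cap L(R_i[\gamma])$ and add $R_i[\gamma']$ to $T$. Then $A'$ consists of the trees of $A$ that leave $R_i$ within this run. By Lemmas 13 and 6, this is of kind (II).

For each $i$, there are at most $m(s-1)$ configurations in (a) and at most $m$ in (b). So at most $m^2s$ configurations cover $A-D$.

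It remains to cover $A\cap D$. If $V=\emptyset$, the configuration $(L\cap D,P,T)$ is of kind (II) by Lemma 6, and we finish with $Q=\emptyset$. Otherwise we proceed as follows.

(c) Take $(L\cap D,P,T\cup\{r\})$. It covers $(A\cap D)-E$, and is of kind (II) by Lemmas 14 and 6.

(d) If $\mathcal O$ is not binate, take $q$ from Lemma 15 and put $Q=\{q\}$. The configuration $(L\cap E,P,T\cup\{q\})$ covers $(A\cap E)-L(q)$. It is of kind (II) by Lemma 6, applied to $\eta$.

(e) If $\mathcal O$ is binate, put $Q=\emptyset$ and use Lemma 16. Take

$$(L\cap E,\ P\cup\{t[\gamma]\},\ \emptyset)\qquad\text{and}\qquad(L\cap E\cap L(t[\gamma,g]),\ P,\ \emptyset)\quad\text{for each }g\in\Sigma.$$

These $s+1$ configurations cover $B\cap E$, and hence $A\cap E$. In each of them, $B'$ is a subset of $B\cap E$ that is disjoint from $L(t[\gamma,g_1])$ or from $L(t[\gamma,g_2])$. Lemma 6, applied to $B$ and the corresponding $\eta_j$, gives $b'<b$. They are therefore of kind (III).

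The total number of configurations is at most $m^2s+1+(s+1)$. □

## 6 Discussions

We showed that, over a finite alphabet with at least two non-constant symbols, a condition on pairs of trees forces a language to be a bounded union of tree pattern languages. If such an alphabet is fixed and has a symbol of arity at least two, the largest value of $cov(L)$ under $sep(L)\le k$ lies between $2^{\Omega(k)}$ and $2^{O(k^2\log k)}$. We have not determined the exponent. The square in the upper bound arises because step (e) discards the list $T$.

The theorem depends on the supply of trees that can be substituted for a variable. If patterns were $n$-tuples whose variables ranged only over $\{0,1\}$, it would be false. The $n+1$ tuples $1^i0^{n-i}$ would be pairwise mergeable, although a pattern contained in this set would cover at most two of them.

Our proof does not cover alphabets with exactly one non-constant symbol, such as an alphabet of constants and a single list constructor. We used a second symbol to change the root of a subtree while keeping that subtree distinct from all others, which a constant cannot do. Lemma 5 and Proposition 7 still apply to the list alphabet, but whether $cov(L)$ is bounded in terms of $sep(L)$ there remains open.
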